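# Minimax limits for Weibull tempered Pareto-type modelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law tails that are eventually damped can be described by the survival function $x^{-\alpha}\ell(x)e^{-(\beta x)^\tau}$. Albrecher, Araujo-Acuna and Beirlant derived the limit law of the pseudo maximum likelihood estimators when the cutoff $1/\beta$ grows with the sample size $n$ at one particular speed. We determine how well any method can estimate $\alpha$, $\beta$ and $\tau$ when $|x\ell'(x)/\ell(x)|\le Dx^{-r}$, with $D$ and $r$ given. For Huber's overshoot and undershoot criterion we find the asymptotic minimax error, including its constant, and an estimator that attains it. The result covers fixed cutoffs and cutoffs up to $n^\kappa$, for any $\kappa$ below an explicit exponent above which tempering is undetectable. For a fixed cutoff the errors decay only logarithmically. In the regime of Albrecher et al., their rate is optimal but their estimator misses the optimal constant at every threshold proportional to the cutoff, by a factor that can be arbitrarily large. In that regime we also obtain the exact minimax error for extreme Value-at-Risk.

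## 1. Introduction

Large insurance claims often follow a power law over several orders of magnitude and then fall off more quickly. Kagan and Schoenberg [10] and Meerschaert et al. [11] studied estimation for a strict Pareto law with an exponential damping factor, and Raschke [14] used a Weibull factor. Albrecher et al. [1] allowed the power law to be approximate and considered

$$\overline F(x)=\mathbb P(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau},\qquad \alpha,\beta,\tau>0, \tag{1}$$

with $\ell$ slowly varying; see also the survey [2]. For the related case of truncation we refer to Chakrabarty and Samorodnitsky [5] and Beirlant et al. [4].

Theorem 2.1 of [1] concerns the pseudo maximum likelihood estimators based on the peaks over a threshold $t$. It gives asymptotic normality at the rate $(n\overline F(t))^{-1/2}$ when $\beta t$ and $(n\overline F(t))^{1/2}t^{-r}$ have positive finite limits, where $\rho=-r<0$ is the second-order index of $\ell$. These conditions force the cutoff $1/\beta$ to be of order $n^{1/(\alpha+2r)}$. The cutoff, however, is not chosen by the statistician. This raises two questions: can the theorem be improved for a cutoff of that size, and what is possible for other cutoffs?

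Without tempering, the best rate for $\alpha$ is $n^{-r/(\alpha+2r)}$, by Hall and Welsh [8]. Drees [7] obtained asymptotic minimax risk bounds through a white noise approximation. Further lower bounds are due to Beirlant et al. [3], who treat Pareto-type and Weibull-type tails separately, to Novak [12] and, for confidence sets, to Zhou [17]. We know of no published lower bound for model (1).

In this paper we answer both questions under a given second-order bound on $\ell$. One convex program in three variables gives the exact asymptotic minimax error whenever $\beta$ is bounded and $1/\beta\le n^\kappa$ for some $\kappa<\kappa^*$, where

$$\kappa^*=\max\left\{\frac1\alpha,\ \frac{r+\tau}{\tau(\alpha+2r)}\right\}. \tag{2}$$

Within this range, $\tau$ and $\log\beta$ can be estimated at the Hall–Welsh rate only in the regime of [1]. An earlier cutoff makes the problem harder, although more claims are then tempered. For fixed $\beta$, the errors for $\alpha$ and $\tau$ are of orders $(\log n)^{-r/\tau}$ and $(\log n)^{-1-r/\tau}$. At the other end, if $\tau<\alpha/2$ then $\kappa^*>1/\alpha$, so a cutoff far above the largest observation can still be estimated consistently.

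The error criterion is that of Huber [9], used in local asymptotics by Rieder [15]. The duality between a hardest pair of distributions and a best linear estimator is taken from Donoho [6]; its closest use in extreme value theory is [7]. The difficulty in model (1) is that three parameters enter nonlinearly, and that the informative part of the sample moves with the unknown cutoff. Moreover, the effect of $\ell$ at the cutoff may be far larger than the sampling error there.

In Section 2 we define the bound and the estimator and state the main result. Section 3 evaluates the bound. Section 4 treats pseudo maximum likelihood and Value-at-Risk, and Section 5 concludes. All proofs are in the Appendix.

## 2. Tempered Pareto-type tails and minimax estimation

Fix $D,r>0$. Let $\mathcal F$ be the class of distributions on $(0,\infty)$ that satisfy (1) for $x\ge1$, with

$$\left|\log\frac{\ell(tx)}{\ell(t)}\right|\le Dt^{-r}\,\frac{1-x^{-r}}{r},\qquad t,x\ge1. \tag{3}$$

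This is the second-order condition of [1], written as an inequality. For suitable $D$ and $r$ it covers the Burr, Fréchet and Pareto examples used there. The limit $C=\ell(\infty)$ exists, and $F$ determines $\theta=(\alpha,\beta,\tau,C)$. We observe $n$ independent claims from some $F=F_n\in\mathcal F$.

We work with $Z=\log X$ and its survival function $S(y)=\overline F(e^y)$. Put $m=\log(1/\beta)$ and

$$\lambda(y)=e^{\tau(y-m)},\quad \omega=\tau\lambda,\quad \mu=\alpha+\omega,\quad G(y)=Ce^{-\alpha y-\lambda(y)},\quad b(y)=De^{-ry}.$$

Condition (3) says that $Z$ has hazard rate $\mu+\eta$ on $(0,\infty)$, where

$$|\eta|\le b,\qquad\text{and hence}\qquad |\log(S/G)|\le b/r. \tag{4}$$

In the coordinates $\vartheta=(\alpha,c,\tau)$, with $c=\log(\tau\beta^\tau)$, we have $\mu(y)=\alpha+e^{c+\tau y}$. The derivative of $\mu$ in a direction $v\in\mathbb R^3$ is

$$g_v(y)=v_1+(v_2+v_3y)\,\omega(y).$$

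Let $T$ be one of $\alpha$, $\tau$ and $\log\beta$. The corresponding derivatives $\dot T(v)$ are $v_1$, $v_3$ and $\{v_2+v_3(m-1/\tau)\}/\tau$.

Fix $z>0$. We look for the smallest margin by which an estimator overshoots, and undershoots, with probability at most $\Phi(-z)$ each, where $\Phi$ is the standard normal distribution function. Write

$$\langle k\rangle=\operatorname{sign}(k)\,(|k|-b)_+,\qquad \pi(dy)=\frac{nG(y)}{\mu(y)}\,dy\quad(y>0).$$

Thus $\langle k\rangle$ is the part of a change $k$ in the hazard rate that cannot be absorbed into $\ell$. The margin will turn out to be

$$w_n=w_n(T,\theta)=\max\left\{\dot T(v):\ \int\langle g_v\rangle^2\,d\pi\le z^2\right\}. \tag{5}$$

The following estimator uses only $D$, $r$ and $z$. A tilde indicates evaluation at $\tilde\theta$.

1. Let $\hat S_0$ be the empirical survival function of $Z_1,\dots,Z_{n_0}$, with $n_0=\lceil n/\log n\rceil$. From a fixed countable subset of $\mathcal F$, dense for uniform convergence on $[1,\infty)$, take the first member that minimizes $\sup_{y\ge0}|S^{1/2}-\hat S_0^{1/2}|$ up to $1/n$. Call its parameter $\tilde\theta$.
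2. Let $\tilde v$ solve (5) at $\tilde\theta$. Put $f=\langle\tilde g_{\tilde v}\rangle$, $B=\int|f|b\,d\tilde\pi$ and $\gamma=\tilde w_n/(z^2+B)$.
3. Set
$$T_n^*=T(\tilde\theta)+\frac{\gamma n}{n-n_0}\sum_{i>n_0}\left\{\frac{f(Z_i)}{\tilde\mu(Z_i)}-\int_0^{Z_i}f(y)\,dy\right\}1_{(Z_i>0)}. \tag{6}$$

The function $e^{ry}\tilde g_{\tilde v}(y)$ vanishes at $-\infty$ and has at most two critical points. So $\{f\ne0\}$ consists of at most three intervals. In reinsurance terms, the correction in (6) uses at most three layers of the claims, in place of all peaks over one threshold.

The parameters may vary with $n$, subject to the following visibility condition.

$(\mathcal V)$ The triple $(\alpha_n,\tau_n,C_n)$ converges in $(0,\infty)^3$, the sequence $\beta_n$ is bounded, and $\beta_n\ge n^{-\kappa}$ for large $n$ and some $\kappa<\kappa^*$. Here (2) is evaluated at the limit.

**Theorem 2.1.** *In a) and b), let $\theta_n$ satisfy $(\mathcal V)$, let $T\in\{\alpha,\tau,\log\beta\}$, and put $w_n=w_n(T,\theta_n)$.*

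*a) **(lower bound)** Let $C_n\le1$ and $0<x<1$. There are $F_n^\pm\in\mathcal F$ such that every sequence of estimators $\hat T_n$ satisfies*

$$\liminf_n\ \max\Big\{\mathbb P_{F_n^-}\big(\hat T_n>T(\theta_n^-)+xw_n\big),\ \mathbb P_{F_n^+}\big(\hat T_n<T(\theta_n^+)-xw_n\big)\Big\}>\Phi(-z).$$

*Their parameters $\theta_n^\pm$ satisfy $(\mathcal V)$ with the same limit, $\beta_n^\pm\sim\beta_n$ and $w_n(T,\theta_n^\pm)\sim w_n$.*

*b) **(attainment)** For any $F_n\in\mathcal F$ with parameter $\theta_n$ we have $T_n^*-T(\theta_n)=O_p(w_n)$, and for every $x>1$,*

$$\limsup_n\ \max\Big\{\mathbb P_{F_n}\big(T_n^*>T(\theta_n)+xw_n\big),\ \mathbb P_{F_n}\big(T_n^*<T(\theta_n)-xw_n\big)\Big\}\le\Phi(-z).$$

*c) **(undetectable tempering)** Fix $\alpha$, $\tau$ and $\ell\equiv C\le1$, and let $\beta_n\le n^{-\kappa}$ with $\kappa>\kappa^*$. There are untempered Pareto-type distributions with index $\alpha$, satisfying (3), whose samples of size $n$ are at total variation distance $o(1)$ from the tempered sample.*

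The condition $C\le1$ only ensures that $G$ is a survival function on $[0,\infty)$. Part b) applies in particular to the distributions in a), so the two bounds match.

## 3. Early, balanced and late cutoffs

Put

$$N=nC\beta^\alpha,\qquad \nu_n=\beta^r\sqrt N,\qquad q=r/\tau.$$

Up to constants, $N$ is the expected number of claims above the cutoff, and $\nu_n$ is the ratio of bias to noise there. The assumptions of [1] correspond to $\nu_n\to\nu\in(0,\infty)$.

Two limiting programs appear. First, for $j=1,3$, consider the Chebyshev-type problem

$$\Gamma_j(q)=\max\big\{d_j:\ x^q\,|d_1+d_2x+d_3x\log x|\le1\ \text{ for }0<x\le1\big\}. \tag{7}$$

Second, for $u\in\mathbb R$ let

$$k_v(u)=v_1+(v_2+v_3u)\tau e^{\tau u},\qquad \pi_\infty(du)=\frac{\exp(-\alpha u-e^{\tau u})}{\alpha+\tau e^{\tau u}}\,du.$$

Let $\dot T_\infty(v)$ be $v_1$, $v_3$ or $v_2/\tau-v_3/\tau^2$, for $T=\alpha$, $\tau$ or $\log\beta$ respectively, and set

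$$W_T(\nu)=\max\left\{\dot T_\infty(v):\ \int_{\mathbb R}\big(|k_v(u)|-D\nu e^{-ru}\big)_+^2\,\pi_\infty(du)\le z^2\right\}. \tag{8}$$

These constants are positive and finite, since each feasible set is a compact neighbourhood of the origin.

**Theorem 3.1.** *Fix $\alpha,\tau,C$ and let $\beta=\beta_n$ satisfy $(\mathcal V)$.*

*a) **(early cutoff)** If $\nu_n\to\infty$, then with $K=1+2\log\nu_n$,*

$$w_n(\alpha)\sim\frac{\Gamma_1(q)D\beta^r}{K^{q}},\qquad w_n(\tau)\sim\frac{\Gamma_3(q)D\beta^r}{K^{q+1}},\qquad w_n(\log\beta)\sim\frac{\log K}{\tau^2}\,w_n(\tau).$$

*This includes fixed $\beta$, for which $K\sim\log n$.*

*b) **(balanced cutoff)** If $\nu_n\to\nu\in(0,\infty)$, then $w_n(T)\sim W_T(\nu)N^{-1/2}$.*

*c) **(late cutoff)** If $\nu_n\to0$, then $w_n(\alpha)\asymp n^{-r/(\alpha+2r)}$. With $L=\log(1/\nu_n)$, the other two errors have the following exact orders.*

| | $w_n(\tau)$ | $w_n(\log\beta)$ |
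|---|---|---|
| $2\tau>\alpha$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $2\tau=\alpha$ | $(NL^3)^{-1/2}$ | $(NL)^{-1/2}$ |
| $2\tau<\alpha$ | $\beta^{-\tau}n^{-(r+\tau)/(\alpha+2r)}$ | $L\,\beta^{-\tau}n^{-(r+\tau)/(\alpha+2r)}$ |

In particular, for $\beta=n^{-\kappa}$ with $0\le\kappa<\kappa^*$, the minimax errors for $\tau$ and $\log\beta$ are $n^{-\zeta(\kappa)+o(1)}$, where

$$\zeta(\kappa)=\min\left\{r\kappa,\ \max\left(\frac{1-\alpha\kappa}2,\ \frac{r+\tau}{\alpha+2r}-\tau\kappa\right)\right\}.$$

This function has its unique maximum at $\kappa=1/(\alpha+2r)$, the case studied in [1]. For early cutoffs $\sqrt N\,w_n\to\infty$, so no estimator extends the rate $N^{-1/2}$ of [1] to them. For late cutoffs with $2\tau\le\alpha$, that rate can be beaten. The boundary $2\tau=\alpha$ is close to fitted values: for the Norwegian fire claims, [2] reports $\hat\alpha\approx1.20$ and $\hat\tau\approx0.70$.

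## 4. Pseudo maximum likelihood and Value-at-Risk

Consider a balanced cutoff and the threshold $t=\beta_\infty/\beta_n$, with $\beta_\infty>0$ fixed. Let $\hat T^M$ be the pseudo maximum likelihood estimator of [1], taken as a root of the likelihood equations that is consistent when $\ell$ is constant. Put $u_0=\log\beta_\infty$. Let $k^\circ$ be the unique function among the $k_v$ such that

$$\int_{u_0}^\infty k^\circ k_v\,d\pi_\infty=\dot T_\infty(v)\qquad\text{for all }v, \tag{9}$$

and define

$$W_T^M(\nu,\beta_\infty)=D\nu\int_{u_0}^\infty|k^\circ|e^{-ru}\,d\pi_\infty+z\left(\int_{u_0}^\infty (k^\circ)^2\,d\pi_\infty\right)^{1/2}. \tag{10}$$

**Theorem 4.1.** *Fix $\alpha,\tau$ and $C\le1$, and let $\nu_n\to\nu\in(0,\infty)$. There are $F_n\in\mathcal F$ with parameters $(\alpha,\beta_n,\tau,C+o(1))$ under which $\sqrt N(\hat T^M-T)$ has a normal limit with $\Phi(z)$-quantile $W_T^M(\nu,\beta_\infty)$. Moreover:*

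*a) $W_T^M(\nu,\beta_\infty)>W_T(\nu)$ for all $\nu,\beta_\infty>0$ and each of the three functionals $T$;*

*b) there is $\delta>0$, depending only on $\alpha,\tau,D,r,z$, such that for all $\nu\ge e$,*

$$\inf_{\beta_\infty>0}\ \frac{W_\alpha^M(\nu,\beta_\infty)}{W_\alpha(\nu)}\ \ge\ \delta\,(\log\nu)^{\min(2,\,r/\tau)}.$$

So even the best choice of $\beta_\infty$ leaves a loss that is unbounded in $\nu$.

We finally turn to the Value-at-Risk $Q_p$, defined by $\overline F(Q_p)=p$. Let $\alpha^*,\tau^*,\beta^*$ be given by (6), and let $\hat p$ be the fraction of claims above $1/\beta^*$. Following the extrapolation formula of [1], define $Q_p^*$ by

$$\hat p\,(\beta^*Q_p^*)^{-\alpha^*}\exp\{1-(\beta^*Q_p^*)^{\tau^*}\}=p.$$

**Theorem 4.2.** *Let $(\alpha_n,\tau_n,C_n)\to(\alpha,\tau,C)\in(0,\infty)^3$, $\nu_n\to\nu\in(0,\infty)$ and $0<p=p_n\le1/n$. The probability bounds of Theorem 2.1 a) (for $C_n\le1$) and b) hold for the target $\log Q_p$, with the estimator $\log Q_p^*$ in b) and with $w_n$ replaced by*

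$$\frac{W_\tau(\nu)}{\tau^2}\,\frac{\log\log(1/p)}{\sqrt N}.$$

## 5. Conclusion

Under the second-order bound (3), we found the exact asymptotic minimax error for the parameters of a Weibull tempered Pareto-type tail, from fixed cutoffs up to the polynomial order at which tempering becomes undetectable. The rate in [1] cannot be improved, its constant can, and the rate $N^{-1/2}$ cannot be extended to earlier cutoffs.

The results are asymptotic, and the estimator needs $D$ and $r$. Further structure on $\ell$, as assumed for bias reduction in [17], may allow smaller errors. We have not treated the borderline $\beta_n=n^{-\kappa^*+o(1)}$, nor Value-at-Risk for early and late cutoffs.

## 6. Appendix: Proofs

We mostly drop the index $n$. Condition $(\mathcal V)$ is in force, except in the proof of Theorem 2.1 c).

### 6.1. A norm and its scales

For a function $k$ on $(0,\infty)$, let

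$$\|k\|=\inf\Big\{x>0:\ \int\langle k/x\rangle^2\,d\pi\le z^2\Big\}.$$

This is the gauge of a symmetric convex set. It is a norm, it is monotone in $|k|$, and $w_n=\max\{\dot T(v):\|g_v\|\le1\}$. From $|k|\le b+|\langle k\rangle|$, Cauchy–Schwarz and homogeneity,

$$\int|\varphi k|\,dy\le\|k\|\left\{\int|\varphi|b\,dy+z\Big(\int\frac{\varphi^2\mu}{nG}\,dy\Big)^{1/2}\right\}. \tag{11}$$

Directly from the definition, for any $\bar y>0$,

$$\|k\|\le\max\left\{\sup_{y\le\bar y}\frac{|k|}{b},\ \frac1z\Big(\int_{\bar y}^\infty k^2\,d\pi\Big)^{1/2}\right\}. \tag{12}$$

Put $y_*=\log(nC)/(\alpha+2r)$, so that $\nu_n\ge1$ if and only if $m\le y_*$. We define two locations $y_0,y_1$ and two scales $a=e^{-ry_1}$ and $s$.

- If $\nu_n\ge1$, let $K=1+2\log\nu_n$, $y_0=y_1=m+\tau^{-1}\log(K/2)$ and $s=a/\lambda(y_1)=2a/K$.
- If $\nu_n<1$, let $y_1=y_*$. Let $(y_0,s)=(y_*,a/\lambda(y_*))$ if $2\tau<\alpha$, and $(y_0,s)=(m,N^{-1/2})$ otherwise.

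Further set

$$\varrho_0=s\lambda(y_0),\quad\varrho_1=a,\quad\epsilon=a+s,\quad E=a+s\omega,\quad I_j=[y_j-3,y_j].$$

Note that $\varrho_j\le\epsilon$. Let $J=[0,y_+]$, where $\lambda(y_+)=2\log n$. Then $nG(y_+)=O(1/n)$.

We write $U\lesssim V$ if $U=O(V)$, and $U\preceq V$ if $U\le y_1^MV$ for a constant $M$ and all large $n$. By part (i) below, $U\preceq\epsilon$ implies $U\to0$.

**Lemma 6.1.**

*(i) We have $y_1\to\infty$ and $\epsilon\lesssim e^{-\delta y_1}$ for some $\delta>0$. Also $|m|+y_0+y_+\lesssim y_1$, $s\lambda(y_1)\le a$ and $\sup_JE\preceq\epsilon$.*

*(ii) On $I_j$, $j=0,1$, we have $b+(\mu/nG)^{1/2}\lesssim\varrho_j$ and $(nG)^{-1/2}\log n\preceq\varrho_j$.*

*(iii) If $\|g_v\|\le1$, then $|v_1|\lesssim a$ and $|v_2+v_3y_0|+|v_3|\lesssim s$. The constants depend only on $D,r,z$ and the limits of $\alpha,\tau$.*

*(iv) We have $\|a\|\lesssim1$ and $\|E\|\preceq1$.*

*Proof.* Suppose first that $\nu_n\ge1$. Since $K+(\alpha+2r)m=1+\log(nC)$ and $m$ is bounded below, we get $y_1\to\infty$, $|m|\lesssim y_1$ and $\log n\lesssim K+y_1$. Hence $\lambda(y_+)/\lambda(y_1)\lesssim y_1$, and (i) follows. Next,

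$$a^2nG(y_1)=e^{K/2-1}(K/2)^{-(\alpha+2r)/\tau},\qquad\mu(y_1)\lesssim K.$$

So $\mu/nG\lesssim a^2e^{-K/3}$ on $I_0=I_1$. As $e^{-K/6}\log n\lesssim y_1$, this gives (ii).

For (iv), apply (12) at the point $y_e$ with $\lambda(y_e)=K$. Below $y_e$ we have $E\lesssim a\lesssim b$. Above it $E\lesssim s\mu$, so

$$\int_{y_e}^\infty E^2\,d\pi\lesssim s^2nG(y_e)\lesssim\nu_n^2e^{-K}\le1.$$

Now suppose that $\nu_n<1$. Then $y_1\asymp m\asymp y_+\asymp\log n$ and

$$nG(y)=a^{-2}e^{-\alpha(y-y_*)-\lambda(y)},\qquad N^{-1/2}=ae^{\alpha(m-y_*)/2}.$$

It follows that

$$s=\min\{a/\lambda(y_*),\,N^{-1/2}\}=\min\big\{\beta^{-\tau}(nC)^{-(r+\tau)/(\alpha+2r)},\ (nC\beta^\alpha)^{-1/2}\big\}.$$

By $(\mathcal V)$ this is bounded by a negative power of $n$, which gives (i). On $I_j$ we have $\mu\asymp1$ and $nG\asymp\varrho_j^{-2}$. Together with $\beta^r<N^{-1/2}$ this gives (ii).

For (iv), apply (12) at $y_*$. Below $y_*$ we have $E\lesssim a\lesssim b$. Above it, $\int_{y_*}^\infty a^2d\pi\lesssim1$ and

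$$s^2\omega(y)^2\,\pi(dy)=\frac{\tau^2}{\mu(y)}\,e^{(2\tau-\alpha)(y-y_0)-\lambda(y)}\,dy. \tag{13}$$

By the choice of $y_0$, we have $(2\tau-\alpha)(y-y_0)\le0$ on $[y_*,m]$. So (13) has mass $O(\log n)$ on $[y_*,\infty)$.

In both cases, (11) and (ii) show that $\|g_v\|\le1$ implies $\int_{I_j}|g_v|\,dy\lesssim\varrho_j$. The functions $1,e^{\tau u},ue^{\tau u}$ are linearly independent on $[-3,0]$. Therefore, uniformly for $\tau$ in compact subsets of $(0,\infty)$,

$$|v_1|+\big(|v_2+v_3y_j|+|v_3|\big)\lambda(y_j)\lesssim\varrho_j.$$

Taking $j=1$ and $j=0$ gives (iii). ∎

Call $v$ *small* if $|v_1|\preceq a$ and $|v_2|+|v_3|\preceq s$. By Lemma 6.1, the vectors with $\|g_v\|\lesssim1$ are small. Call $\tilde\theta$ *close* to $\theta$ if $h=\tilde\vartheta-\vartheta$ is small and $|\log(\tilde C/C)|\preceq\epsilon$.

**Lemma 6.2.** *Let $\tilde\theta$ be close to $\theta$.*

*(i) On $J$ we have $|\tilde\mu-\mu|\preceq E$, $|\log(\tilde G/G)|\preceq\epsilon$ and*

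$$|\tilde\mu-\mu-g_h|+|\tilde\mu-\mu-\tilde g_h|\preceq\epsilon E.$$

*(ii) If $v$ is small, then $\sup_J|\tilde g_v|\preceq\epsilon$ and $\int_{J^c}\tilde g_v^2\,d\tilde\pi\to0$.*

*(iii) We have $\|k\|_{\tilde\theta}\sim\|k\|$ uniformly over functions vanishing outside $J$, and $\|\tilde g_v\|_{\tilde\theta}\sim\|g_v\|$ uniformly in $v\neq0$.*

*(iv) We have $\tilde w_n\sim w_n$ and $T(\tilde\theta)-T(\theta)=\dot T(h)+o(w_n)=\dot T_{\tilde\theta}(h)+o(w_n)$.*

*Proof.* We have $\tilde\omega=\omega e^{h_2+h_3y}$, and $|h_2+h_3y|\preceq s$ on $J$. Taylor's formula and Lemma 6.1 (i) give (i). For small $v$ they also give $|g_v|\preceq E$ and $|\tilde g_v-g_v|\preceq\epsilon E$ on $J$. Since the hazard rate $\tilde\mu$ is bounded away from zero,

$$\int_{J^c}\tilde g_v^2\,d\tilde\pi\lesssim|v|^2\,n\int_{y_+}^\infty y^2\tilde\mu\tilde G\,dy\lesssim|v|^2y_+^2\,n\tilde G(y_+)\to0.$$

This proves (ii).

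By (i), $d\tilde\pi/d\pi\to1$ uniformly on $J$. Together with

$$|\langle xk\rangle|\le x\,|\langle k\rangle|\qquad(0\le x\le1), \tag{14}$$

this gives the first claim in (iii). For the second, let $\|g_v\|=1$. The parts of $g_v$ and $\tilde g_v$ outside $J$ have vanishing norms by (ii) and (12), and $\|(\tilde g_v-g_v)1_J\|\preceq\epsilon\|E\|\to0$.

For $T=\alpha$ and $T=\tau$, which are linear in $\vartheta$, (iv) follows from (iii). For $T=\log\beta=(c-\log\tau)/\tau$, the second derivatives are $\preceq1$ in absolute value. The Taylor remainders, and $|\dot T_{\tilde\theta}(v)-\dot T(v)|$ for small $v$, are therefore $\preceq s^2$. The direction $(0,s,0)$ and Lemma 6.1 (iv) show that $s\preceq w_n$. So these errors are $o(w_n)$. ∎

### 6.2. Proof of Theorem 2.1

Suppose that two laws agree on $(-\infty,0]$ and have hazard rates $\chi_1,\chi_2$ and survival functions $S_1,S_2$ on $(0,\infty)$. Since $-(\sqrt{S_1S_2})'=\frac12(\chi_1+\chi_2)\sqrt{S_1S_2}$, their squared Hellinger distance is

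$$H^2=\int\big(\sqrt{dP_1}-\sqrt{dP_2}\big)^2=\int_0^\infty\big(\sqrt{\chi_1}-\sqrt{\chi_2}\big)^2\sqrt{S_1S_2}\,dy. \tag{15}$$

For the laws of $\min(Z,y_+)$, the same formula holds with the integral taken over $J$.

**Part a).** Choose $x<x_1<x_2<1$ and let $v^*$ solve (5). Let $\mu^\pm$ correspond to $\vartheta\pm x_1v^*$, and put

$$\Delta=\tfrac12(\mu^+-\mu^-)1_J,\qquad \eta^\pm=\mp(\Delta-\langle\Delta\rangle),\qquad\chi^\pm=\mu^\pm+\eta^\pm.$$

Then $|\eta^\pm|\le b$ and $|\eta^\pm|\le|\Delta|\preceq\epsilon$, so $\chi^\pm>0$ for large $n$. Under $F^\pm$, let $Z$ have mass $1-G(0)$ at $0$ and hazard rate $\chi^\pm$ on $(0,\infty)$. Then $F^\pm\in\mathcal F$, and

$$|\log(C^\pm/C)|=\Big|\lambda^\pm(0)-\lambda(0)-\int_J\eta^\pm\,dy\Big|\preceq\epsilon.$$

So $\theta^\pm$ are close to $\theta$. The statements about these parameters follow from this and Lemma 6.2, which also gives

$$T(\theta^+)-T(\theta^-)\sim2x_1w_n. \tag{16}$$

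By Lemma 6.2 (i), $\|\Delta-x_1g_{v^*}1_J\|\to0$. Hence $\|\Delta\|\le x_2$ for large $n$, and (14) gives $\int\langle\Delta\rangle^2d\pi\le x_2^2z^2$.

On $J$ we have $\chi^+-\chi^-=2\langle\Delta\rangle$, while $\chi^\pm/\mu\to1$ and $S^\pm/G\to1$ uniformly. Under either law, with probability tending to one no observation exceeds $y_+$. We may therefore replace $Z_i$ by $\min(Z_i,y_+)$. The likelihood ratio of one such observation tends to $1$ uniformly, and by (15),

$$nH^2=(1+o(1))\int\langle\Delta\rangle^2\,d\pi\le x_2^2z^2+o(1).$$

Pass to a subsequence on which $nH^2\to\sigma^2$. A second-order expansion of the logarithm and Lindeberg's theorem show that the sample log-likelihood ratio tends to $\mathcal N(\pm2\sigma^2,4\sigma^2)$ under $F^\pm$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-x_2z)-o(1)$.

Apply this to the test that compares $\hat T_n$ with the midpoint of $T(\theta^-)$ and $T(\theta^+)$. By (16), each error of this test implies the corresponding event in a). Since $\Phi(-x_2z)>\Phi(-z)$, part a) follows.

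**Part b).** We first show that, with probability tending to one, $\tilde\theta$ is close to $\theta$ with a fixed exponent $M$.

A binomial proportion based on $n_0$ trials satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge u)\le2e^{-n_0u^2}$; see [13]. Use this with $u=2n^{-1/2}\log n$ on a grid of $O(n)$ points between which $S^{1/2}$ changes by at most $1/n$. By monotonicity, with probability tending to one,

$$\sup_{y\ge0}|\hat S_0^{1/2}-S^{1/2}|\lesssim n^{-1/2}\log n. \tag{17}$$

The same bound then holds with the fitted survival function in place of $\hat S_0$. By Lemma 6.1 (ii), and (4) for both distributions,

$$|\log(\tilde G/G)|\preceq\varrho_j\quad\text{on }I_j,\qquad j=0,1. \tag{18}$$

The second forward difference of $-\log G$ with unit step is $(e^\tau-1)^2\lambda(y)$. So (18) with $j=0$ gives

$$\left|\frac{(e^{\tilde\tau}-1)^2\tilde\lambda(y)}{(e^\tau-1)^2\lambda(y)}-1\right|\preceq s\qquad\text{for }y=y_0-3\text{ and }y=y_0-2.$$

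Dividing the two ratios gives $|\tilde\tau-\tau|\preceq s$, and either of them then gives $|\tilde c-c|\preceq s$. Consequently $|\tilde\lambda-\lambda|\preceq s\lambda(y_1)\le a$ on $I_1$. By (18), the affine function $\log(\tilde C/C)-(\tilde\alpha-\alpha)y$ is $\preceq a$ in absolute value on $I_1$. Hence so are both its coefficients, which proves closeness.

The remaining observations are independent of $\tilde\theta$. It therefore suffices to treat an arbitrary deterministic sequence $\tilde\theta$ close to $\theta$.

The constraint function in (5) is convex, continuously differentiable and zero at the origin. So $\int f^2d\tilde\pi=z^2$, and the Lagrange condition reads

$$\dot T_{\tilde\theta}(v)=\gamma\int f\tilde g_v\,d\tilde\pi\qquad\text{for all }v. \tag{19}$$

The multiplier equals $\gamma$, as one sees by taking $v=\tilde v$. Applying (11) at $\tilde\theta$ gives, for any $k$,

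$$\gamma\int|fk|\,d\tilde\pi\le\gamma(B+z^2)\|k\|_{\tilde\theta}=\tilde w_n\|k\|_{\tilde\theta}. \tag{20}$$

Since $nS(y_+)\to0$, we may replace $f$ by $f1_J$ in (6). Call the resulting summands $\xi_i$. By Lemma 6.2 (iii), $\tilde v$ is small. On $J\cap\{f\ne0\}$ we thus have $b<|\tilde g_{\tilde v}|\preceq\epsilon$. By (4), on this set

$$|S/\tilde G-1|\preceq\epsilon,\qquad|(\mu+\eta)/\tilde\mu-1|\preceq\epsilon. \tag{21}$$

The mean of the summands is given by

$$n\,\mathbb E\xi_i=\int_Jf\,(\mu+\eta-\tilde\mu)\,\frac S{\tilde G}\,d\tilde\pi.$$

We multiply by $\gamma$ and make three changes. By (20), each costs $o(w_n)$.

- Replace $S/\tilde G$ by $1$, using (21) and $\|(\mu+\eta-\tilde\mu)1_J\|_{\tilde\theta}\preceq1$.
- Replace $\mu-\tilde\mu$ by $-\tilde g_h$, using Lemma 6.2 (i).
- Extend the integral of $f\tilde g_h$ to $(0,\infty)$, using Lemma 6.2 (ii).

By (19) and Lemma 6.2 (iv), we obtain

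$$T(\tilde\theta)+\gamma n\,\mathbb E\xi_i-T(\theta)=\gamma\int_Jf\eta\,d\tilde\pi+o(w_n). \tag{22}$$

The first term on the right is at most $\gamma B$ in absolute value.

For the variance, let $\varphi$ be bounded and vanish outside $(0,y_+]$. The variable

$$M_\varphi=\varphi(Z)-\int_0^{Z}\varphi\,(\mu+\eta)\,dy$$

has mean zero and variance $\mathbb E\varphi(Z)^2$. This is the usual counting process identity, and follows from Fubini's theorem. Take $\varphi=f1_{(0,y_+]}/\tilde\mu$ and $\psi=\varphi\,\{1-\tilde\mu/(\mu+\eta)\}$, with $\psi=0$ where $\varphi=0$. Then

$$\xi=M_\varphi+\psi(Z)-M_\psi.$$

By (21) and Lemma 6.2 (ii), $n\mathbb E\varphi(Z)^2\to z^2$ and $n\mathbb E\psi(Z)^2\to0$. Hence $n\operatorname{Var}\xi_i\to z^2$. Also $|\xi_i|\preceq\epsilon$, so Lindeberg's theorem applies. With (22),

$$T_n^*-T(\theta)=R_n+\gamma z\,U_n,\qquad|R_n|\le\gamma B+o(w_n),\qquad U_n\to_d\mathcal N(0,1).$$

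Since $\gamma B+\gamma z^2=\tilde w_n\sim w_n$, part b) follows.

**Part c).** Here $N$ and $\lambda(y_*)e^{ry_*}$ are both $O(n^{-\delta})$ for some $\delta>0$. In particular $\omega\le b$ on $[0,y_*]$ for large $n$. Keep the law of $Z$ on $(-\infty,0]$ and replace the hazard rate $\mu$ by $\alpha+\omega1_{[0,y_*]}$. This defines an untempered distribution satisfying (3). By (15),

$$nH^2\lesssim n\int_{y_*}^\infty\lambda^2e^{-\alpha y-\lambda/2}\,dy\lesssim\int_{y_*}^\infty n\min(\lambda,1)^2e^{-\alpha y}\,dy.$$

The last integral increases with $\beta$, so we may take $\beta=n^{-\kappa}$. On $[y_*,m]$ its integrand is an exponential function, with end values of orders $(\lambda(y_*)e^{ry_*})^2$ and $N$. The part beyond $m$ is $O(N)$. Thus $nH^2\lesssim n^{-\delta}\log n\to0$, which proves c). ∎

### 6.3. Proof of Theorem 3.1

**Part a).** Let $\lambda(y_e)=K$ and substitute $x=\lambda(y)/K$. With $b_e=b(y_e)=D\beta^rK^{-q}$,

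$$b(y)=b_ex^{-q},\qquad g_v(y)=b_e(d_1+d_2x+d_3x\log x),$$

where $d=b_e^{-1}\big(v_1,\ \tau K(v_2+v_3y_e),\ Kv_3\big)$. The constraint in (5) becomes

$$\int_{\lambda(0)/K}^\infty\big(|d_1+d_2x+d_3x\log x|-x^{-q}\big)_+^2\ \frac{D^2K^{-2q}(Kx)^{-\alpha/\tau}e^{K(1-x)-1}}{\tau x(\alpha+\tau Kx)}\,dx\le z^2.$$

On $[1,\infty)$ the weight is $O(K^{-1}e^{-x})$. So for large $n$ every $d$ that is feasible in (7) satisfies this constraint.

Conversely, the vectors $d$ satisfying the constraint are bounded, by Lemma 6.1 (iii). The lower limit of integration tends to $0$, and the weight tends to infinity locally uniformly on $(0,1)$. Hence every limit point of such vectors is feasible in (7).

This gives the formulas for $\alpha$ and $\tau$. For $T=\log\beta$, use

$$\dot T(v)=\frac{b_e}{\tau^2K}\{d_2-d_3(1+\log K)\}.$$

**Part b).** Substitute $u=y-m$, and take $\sqrt N\,(v_1,v_2+v_3m,v_3)$ as the new vector. Then $\sqrt N\,w_n$ is the value of (8) with $\nu_n$ in place of $\nu$ and the integral restricted to $u>-m$. For fixed $v$ the integrand vanishes below a fixed $u$, and dominated convergence applies. The associated norms on $\mathbb R^3$ therefore converge pointwise, hence uniformly on the unit sphere, and the maxima converge. The same argument applies if $(\alpha_n,\tau_n,C_n)$ merely converges.

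**Part c).** Lemma 6.1 (iii) and (iv) give $w_n(\alpha)\asymp a$. Note that $m-y_*\asymp L$.

If $2\tau\ne\alpha$, then $s(1+|y-y_0|)\omega\lesssim a$ on $[0,y_*]$. By (12) and (13) this function has bounded norm. So the bounds on $v_2+v_3y_0$ and on $v_3$ in Lemma 6.1 (iii) are each attained up to constants, with the other coordinate zero. For $T=\log\beta$,

$$\tau\dot T(v)=(v_2+v_3y_0)+v_3(m-y_0-1/\tau).$$

The first and third rows of the table follow.

If $2\tau=\alpha$, then $\omega^2d\pi\asymp N\,dy$ on $[y_*,m]$, and $\int_{y_*}^\infty(a^2+b^2)\,d\pi\lesssim1$. So $\|g_v\|\le1$ implies $N\int_{y_*}^m(v_2+v_3y)^2dy\lesssim1$. Therefore

$$|v_3|\lesssim(NL^3)^{-1/2},\qquad|v_2+v_3m|\lesssim(NL)^{-1/2}.$$

Both orders are attained, because $(NL)^{-1/2}(1+|y-m|/L)\,\omega$ has bounded norm by (12) and (13). ∎

### 6.4. Proof of Theorem 4.1

When $\ell\equiv C$, the relative excesses over $t$ come from a fixed member of a smooth three-parameter family with nonsingular information. The usual expansion of a consistent likelihood root [16, Theorem 5.41] and (9) give

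$$\sqrt N(\hat T^M-T)=\frac1{\sqrt N}\sum_{i=1}^n\left\{\frac{k^\circ(Z_i-m)}{\mu(Z_i)}-\int_{\log t}^{Z_i}k^\circ(y-m)\,dy\right\}1_{(Z_i>\log t)}+o_p(1).$$

Define $F_n$ by adding $\eta(y)=b(y)\operatorname{sign}k^\circ(y-m)$ to the hazard rate for $y>\log t$. Both $\sup|\eta|$ and $\int|\eta|\,dy$ are $O(N^{-1/2})$. The log-likelihood ratio is therefore

$$\sum_{i=1}^n\left\{\frac{\eta(Z_i)}{\mu(Z_i)}-\int_0^{Z_i}\eta\,dy\right\}-\frac12\int\eta^2\,d\pi+o_p(1).$$

The two expansions are jointly asymptotically normal, with covariance equal to the first term of (10). By Le Cam's third lemma [16, Example 6.7], this covariance is the limiting mean of $\sqrt N(\hat T^M-T)$ under $F_n$. The limiting variance is $\int_{u_0}^\infty(k^\circ)^2d\pi_\infty$. This proves the first claim.

**Part a).** Let $k^*$ solve (8), and put $f^*=(|k^*|-D\nu e^{-ru})_+$. By (9) and Cauchy–Schwarz,

$$W_T=\int_{u_0}^\infty k^\circ k^*\,d\pi_\infty\le\int_{u_0}^\infty|k^\circ|\,(D\nu e^{-ru}+f^*)\,d\pi_\infty\le W_T^M.$$

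Equality would make $f^*$ a positive multiple of $|k^\circ|$ on $(u_0,\infty)$. On an interval where $k^\circ\ne0$, the function $e^{-ru}$ would then be a linear combination of $1$, $e^{\tau u}$ and $ue^{\tau u}$. This is impossible.

**Part b).** All constants below are independent of $\nu$ and $\beta_\infty$. Lemma 6.1 (iii) and Theorem 3.1 b) give

$$W_\alpha(\nu)\lesssim\nu(\log\nu)^{-q}. \tag{23}$$

Put $\lambda_0=\beta_\infty^\tau$ and $I=\int_{u_0}^\infty|k^\circ|e^{-ru}d\pi_\infty$. By (9), $\int_{u_0}^\infty k^\circ d\pi_\infty=1$. We distinguish three cases.

If $\lambda_0\ge2\log\nu$, then $\pi_\infty(u_0,\infty)\lesssim\nu^{-2}$. By Cauchy–Schwarz, the second term of (10) is $\gtrsim\nu$.

If $\lambda_0\le1$, then $e^{-ru}\ge1$ on $[u_0,0]$. On $[0,\infty)$, the $L^1(\pi_\infty)$ norms with and without the weight $e^{-ru}$ are equivalent on the three-dimensional space of the $k_v$. Hence $I\gtrsim1$.

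If $1\le\lambda_0\le2\log\nu$, substitute $x=e^{\tau u}-\lambda_0$. The space of the $k_v$ is spanned by $1$, $x$ and

$$j(x)=\lambda_0^2\big\{(1+x/\lambda_0)\log(1+x/\lambda_0)-x/\lambda_0\big\}.$$

We have $0\le j(x)\le x^2/2$, and $j=k_v$ for a vector with $v_1=\lambda_0^2$. So (9) gives

$$\lambda_0^2\le\int_{u_0}^\infty|k^\circ|\,x^2\,d\pi_\infty.$$

Up to a factor depending only on $\lambda_0$, the density of $\pi_\infty$ in $x$ lies between constant multiples of $(1+x)^{-2-\alpha/\tau}e^{-x}$ and $e^{-x}$. Also $e^{-ru}\ge\lambda_0^{-q}(1+x)^{-q}$. The basis $(1,x,j)$ depends continuously on $\lambda_0\in[1,\infty]$, and equals $(1,x,x^2/2)$ at infinity. By compactness, for all $k$ in its span,

$$\int_0^\infty|k|\,x^2e^{-x}\,dx\lesssim\int_0^\infty|k|\,(1+x)^{-2-\alpha/\tau-q}e^{-x}\,dx.$$

Combining these bounds gives $I\gtrsim\lambda_0^{2-q}$.

In all three cases $W_\alpha^M\gtrsim\nu\min\{1,(\log\nu)^{2-q}\}$. Comparison with (23) proves b). ∎

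### 6.5. Proof of Theorem 4.2

Here $\beta_n=n^{-1/(\alpha+2r)+o(1)}$, so $(\mathcal V)$ holds. With $\Lambda=(\beta Q_p)^\tau$,

$$\log Q_p=m+\frac{\log\Lambda}\tau,\qquad\Lambda+\frac\alpha\tau\log\Lambda=A:=\log\frac{\ell(Q_p)\beta^\alpha}p. \tag{24}$$

Since $p\le1/n$, we have $A\asymp\log(1/p)\ge\log n$ and $\log\Lambda\sim\log\log(1/p)$.

Suppose that $\alpha,\tau,m$ change by $O(N^{-1/2})$ and that $A$ changes by $O(N^{-1/2}\log n)$. Implicit differentiation of (24) shows that $\log\Lambda$ changes by $O(N^{-1/2})$. If $\Delta\tau$ is the change in $\tau$, the change in $\log Q_p$ is therefore

$$\big\{-\tau^{-2}\Delta\tau+o(N^{-1/2})\big\}\log\log(1/p). \tag{25}$$

For the lower bound, take the pair $F^\pm$ from Section 6.2 for $T=\tau$, with a slightly larger value of $x<1$. By Lemma 6.1 (iii), their values of $\alpha,\tau,m$ are within $O(N^{-1/2})$ of those of $\theta$. We have $|\eta^\pm|\le|\Delta|\lesssim N^{-1/2}$ on $[0,m]$, and $\int_m^\infty b\,dy\lesssim N^{-1/2}$. So $\sup|\log(\ell^\pm/C)|\lesssim N^{-1/2}\log n$, and (25) applies. The testing argument of Section 6.2, with $F^+$ and $F^-$ interchanged, gives the bound.

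For the upper bound, $Q_p^*$ solves (24) with the estimated parameters and $A^*=1+\log(\hat p/p)$. The parameter errors are $O_p(N^{-1/2})$, by Theorem 2.1 b) and the proof of Theorem 3.1 b). The bound (17) also holds for the full sample. Together with (4) it gives

$$\log\hat p=\log(C\beta^\alpha)-1+O_p(N^{-1/2}\log n).$$

Also $\log(\ell(Q_p)/C)=O(N^{-1/2})$, so $A^*-A=O_p(N^{-1/2}\log n)$. Thus (25) holds in probability with $\Delta\tau=\tau^*-\tau$. Theorem 2.1 b) for $T=\tau$ completes the proof. ∎
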